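# On leaving one out in kernel Horvitz–Thompson estimation with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When data are missing at random, complete cases can be weighted by the inverse of a kernel estimate of the selection probability. We ask what happens when each case is left out of its own estimate. For radial, nonincreasing, integrable kernels, weights that keep the case in are strongly consistent for every distribution with an almost surely positive selection probability. Leave-one-out weights share this property if and only if the kernel is bounded away from zero on the set where it is positive.

Now take the Gaussian kernel and selection probabilities bounded away from 0 and 1. For nonincreasing bandwidths with $h_n\to0$ and $nh_n^d\to\infty$, leave-one-out weights are consistent for some unbounded covariate if and only if $\sum_n h_n\sqrt{\log n}/n=\infty$. For standard normal covariates in $\mathbb R^d$ the critical bandwidth is $\kappa\log\log n/(\sqrt{12}\log n)$. Here $\kappa=d$ for almost sure convergence and, when $d\ge2$, $\kappa=d-1$ for convergence in probability. Below the latter threshold, the Hellinger error of the weighted maximum likelihood estimator of a normal density tends to 1 in probability.

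**Keywords:** Incomplete data, inverse weighting, leave-one-out, universal consistency, kernel, Hellinger distance.

## 1 Introduction

Weighting by inverse selection probabilities goes back to Horvitz and Thompson (1952). Unknown selection probabilities can be estimated nonparametrically; see Hirano et al. (2003), Dubnicka (2009) and Ertefaie et al. (2023). Mojirsheibani, Manley and Pouliot (2017), henceforth MMP, estimate them by leave-one-out kernel regression and derive exponential bounds for the resulting density and regression estimators. Their theory for these weights requires a covariate density that is bounded away from zero on a compact support, whereas their simulations use normal covariates. We ask whether this assumption is a convenience of the proof or a requirement of the estimator. The answer depends on the one term of the kernel sum that is left out.

Related results concern other weights or other difficulties. Lin and Han (2022) prove convergence of the weights implicit in kernel matching, for compactly supported kernels and covariate densities bounded away from zero and infinity. Sharpnack (2019) and Viel (2026) study nearest neighbour weights, the latter on unbounded supports under smoothness and integrability conditions. Khan and Tamer (2010) study the instability caused by small true selection probabilities. The failure described here occurs even when the true probability is identically $1/2$. It is closer in spirit to the failure of likelihood cross-validation under long tails (Schuster and Gregory (1981)). We know of no earlier distribution-free theory, or sharp consistency threshold, for inverse kernel weights.

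### 1.1 Background tools

Let $Z=(X,V)\in\mathbb R^{d+p}$ have law $\nu$, and write $\nu(\psi)=\mathbb E\psi(Z)$. The vector $X$, with law $\mu$, is always observed, and $V$ is observed when $\xi=1$. The data $\mathbb D_n$ are $n$ iid copies of $(Z,\xi)$, and case $i$ is *complete* if $\xi_i=1$. Throughout, $V$ is missing at random:

$$\mathbb P\{\xi=1\mid Z\}=\mathbb P\{\xi=1\mid X\}=:\pi(X).\tag{1}$$

Let $\mathcal N_1(\epsilon,\Psi,\mathbb D_n)$ be the $\epsilon$-covering number of a class $\Psi$ in the empirical $L_1$ norm. Suprema are assumed measurable. The letters $c,C$ denote positive constants that do not depend on $n$ or on the bandwidth and may change from line to line. We use the following bound (Pollard (1984, pp. 26–27)).

**Theorem 1** *If the members of $\Psi$ take values in $[-B,B]$, then*
$$\mathbb P\Big\{\sup_{\psi\in\Psi}\Big|\frac1n\sum_{i=1}^n\psi(Z_i)-\nu(\psi)\Big|>\epsilon\Big\}\le8\,\mathbb E[\mathcal N_1(\epsilon/8,\Psi,\mathbb D_n)]\,e^{-n\epsilon^2/(128B^2)}.$$

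For the leave-one-out weighted mean, MMP bound the corresponding probability, for large $n$, by

$$6n\,e^{-Cnh_n^d\epsilon^2}+8\,\mathbb E[\mathcal N_1(\pi_0\epsilon/16,\Psi,\mathbb D_n)]\,e^{-Cn\epsilon^2}.\tag{2}$$

Besides the condition on the support, they assume that $\pi\ge\pi_0>0$ and that $\pi$ and the density of $X$ have bounded derivatives.

### 1.2 The difficulty with leaving one out

Take a kernel $K$ with $K(0)=1$ and a bandwidth $h$, and put $K_{ij}=K((X_i-X_j)/h)$. For a complete case $i$, let
$$S_i=\sum_{j\ne i}\xi_jK_{ij},\qquad R_i=\sum_j(1-\xi_j)K_{ij}.$$
The inverses of the kernel estimates of $\pi(X_i)$, without and with case $i$, are

$$W_i^{\rm out}=1+\frac{R_i}{S_i},\qquad W_i^{\rm in}=1+\frac{R_i}{1+S_i}.\tag{3}$$

The first weight is that of MMP. The second is the ordinary Nadaraya–Watson version, used for example by Dubnicka (2009). We set $W_i^{\rm out}=1$ when $S_i=0$, so that none of our negative results is due to division by zero.

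The two weights nearly agree when $S_i$ is large. However, an isolated complete case with an incomplete neighbour has $S_i$ much smaller than $R_i$. A single such case can outweigh the rest of the sample.

### 1.3 Summary of main results

1. For radial, nonincreasing, integrable kernels, the weights $W^{\rm in}$ are strongly consistent whenever $\pi(X)>0$ almost surely. This holds uniformly in the bandwidth, with no density, support or smoothness assumption. For these weights the term of (2) with exponent $nh_n^d$ disappears (Theorem 2).

2. Within that class of kernels, we characterize those for which $W^{\rm out}$ has the same property. No continuous kernel qualifies (Theorem 3).

3. For the Gaussian kernel and $\pi$ bounded away from 0 and 1, a series test decides whether a nonincreasing bandwidth sequence permits any unbounded covariate (Theorem 4). For elliptical densities of the form $\exp(-|x|^\alpha/\alpha)$ we find the critical bandwidth, including its constant, for strong consistency and, if $d\ge2$, for weak consistency (Theorem 5).

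4. We apply these results to weighted maximum likelihood and weighted least squares (Theorem 6 and Corollaries 1 and 2).

## 2 Main results

### 2.1 Estimation of $\nu(\psi)$ for arbitrary distributions

For $\bullet\in\{{\rm in},{\rm out}\}$, define $\widehat\nu^{\bullet}_{n,h}(\psi)=n^{-1}\sum_i\xi_iW_i^\bullet\psi(Z_i)$ and

$$\Delta_n^\bullet(h)=\frac1n\sum_{i=1}^n\xi_i\Big|W_i^\bullet-\frac1{\pi(X_i)}\Big|,\qquad M_n(h)=\widehat\nu^{\rm out}_{n,h}(1).\tag{4}$$

Thus $\Delta_n^\bullet$ is the total variation norm of the difference between $\widehat\nu^\bullet_{n,h}$ and the Horvitz–Thompson measure that uses the true $\pi$. We call the weights *consistent* if $\Delta_n^\bullet\to0$. Our negative results show that even the total mass $M_n$, which estimates the constant 1, explodes.

We use the following assumptions.

**(B1)** $K(x)=k(|x|)$, where $k:[0,\infty)\to[0,1]$ is nonincreasing, $k(0)=1$ and $0<\int K<\infty$.

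**(B2)** $\pi(X)>0$ almost surely.

**(B3)** The deterministic sequences $0<a_n\le b_n$ satisfy $b_n\to0$ and $na_n^d\to\infty$.

**Theorem 2** *Suppose that (B1)–(B3) hold.*

*(i) $\sup_{a_n\le h\le b_n}\Delta_n^{\rm in}(h)\to0$ almost surely.*

*(ii) There are $c_1,c_2>0$, depending only on $K$ and $d$, with the following property. Let $\Psi$ be a class of functions with values in $[-B,B]$, let $0<\epsilon\le B$, and let $\pi_*\in(0,1]$ satisfy $\mathbb P\{\pi(X)<\pi_*\}\le c_1\epsilon/B$. Then, for all $n>n_0$,*

$$\mathbb P\Big\{\sup_{a_n\le h\le b_n}\sup_{\psi\in\Psi}|\widehat\nu_{n,h}^{\rm in}(\psi)-\nu(\psi)|>\epsilon\Big\}\le9\,\mathbb E\Big[\mathcal N_1\Big(\frac{\pi_*\epsilon}{16},\Psi,\mathbb D_n\Big)\Big]e^{-c_2n\pi_*^2\epsilon^2/B^2}.\tag{5}$$

A suitable $\pi_*$ always exists by (B2). The index $n_0$ may depend on the distribution, on $\epsilon/B$ and $\pi_*$, and on the sequences in (B3). As in Einmahl and Mason (2005), the supremum over $h$ covers any data-driven bandwidth in $[a_n,b_n]$.

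**Theorem 3** *Suppose that (B1) holds, and put $k_*=\inf\{k(t):k(t)>0\}$.*

*(i) If $k_*>0$, Theorem 2 also holds with "out" in place of "in".*

*(ii) If $k_*=0$, then for every sequence $h_n>0$ there is a density for $X$ such that, with $\pi\equiv1/2$,*
$$\limsup_{n\to\infty}\mathbb P\{M_n(h_n)\ge n\}>0.$$

The window kernel falls under (i). The Gaussian and Epanechnikov kernels fall under (ii). The proofs of Theorems 2–5 are in the Appendix.

### 2.2 The Gaussian kernel

The density in Theorem 3(ii) is constructed for the purpose. For the Gaussian kernel $k(t)=e^{-t^2/2}$ no construction is needed. Write $\mathbb B(x,r)$ for the closed ball with centre $x$ and radius $r$.

**Theorem 4** *Let $K$ be Gaussian, let $h_n>0$ be nonincreasing, and consider*

$$\sum_{n\ge2}\frac{h_n\sqrt{\log n}}{n}.\tag{6}$$

*(i) Suppose that (6) converges and (B2) holds. Suppose also that, for some $c_0>0$, the support of $X$ contains points $z_l$ with $|z_l|\to\infty$ and $\pi\le1-c_0$ on $\mathbb B(z_l,1)$. Then*
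$$\limsup_{n\to\infty}\mathbb P\Big\{\inf_{0<h\le h_n}M_n(h)\ge n\Big\}>0.$$

*(ii) Suppose that (6) diverges, $h_n\to0$ and $nh_n^d\to\infty$. Then there is a law of $X$ with unbounded support such that $\Delta_n^{\rm out}(h_n)\to0$ in probability for every $\pi$ with $\inf\pi>0$.*

Consequently, for any bandwidth $cn^{-\gamma}$ with $\gamma>0$ and any $\pi$ bounded away from 0 and 1, bounded support is *necessary* for the consistency of the leave-one-out weights.

We next locate the transition for a given covariate law. Suppose that, after a translation, $X$ has density

$$f(x)\propto e^{-U(x)},\qquad U(x)=\frac1\alpha(x'\Sigma^{-1}x)^{\alpha/2},\tag{7}$$

where $\alpha>0$ and $\Sigma$ is positive definite with largest eigenvalue $\sigma^2$. Put

$$h_n^*=\frac{\sigma\,\alpha^{1/\alpha-1}}{\sqrt6}\,(\log n)^{1/\alpha-3/2}\log\log n.\tag{8}$$

For normal covariates, $h_n^*=\sigma\log\log n/(\sqrt{12}\log n)$.

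**Theorem 5** *Let $K$ be Gaussian, let $X$ have density (7), and suppose that $\pi_0\le\pi\le1-\pi_0$ for some $\pi_0>0$. Fix $0<\epsilon<1$ and $b_n\to0$, and put*
$$\overline\Delta_n(\kappa)=\sup_{(1+\epsilon)\kappa h_n^*\le h\le b_n}\Delta_n^{\rm out}(h),\qquad \underline M_n(\kappa)=\inf_{0<h\le(1-\epsilon)\kappa h_n^*}M_n(h),$$
*with an empty supremum equal to zero.*

*(i) If $d\ge2$, then $\overline\Delta_n(d-1)\to0$ and $\underline M_n(d-1)\to\infty$ in probability.*

*(ii) If $d\ge1$, then $\overline\Delta_n(d)\to0$ and $\limsup_n\underline M_n(d)=\infty$ almost surely.*

The thresholds do not depend on $\pi$. Since $h_n^*\to0$ exactly when $\alpha>2/3$, the tail exponent $2/3$ is critical. For $\alpha\le2/3$, no bandwidth sequence tending to zero gives strong consistency, or even weak consistency if $d\ge2$.

### 2.3 Density estimation

Suppose that $Z$ has density $g_0\in\mathcal G$. Let $\widehat g_n^\bullet$ maximize $\widehat\nu^\bullet_{n,h}(\log g)$ over $g\in\mathcal G$, assuming that a maximizer exists. The Hellinger distance is given by $\rho_{\sf H}^2(g,g_0)=\frac12\int(\sqrt g-\sqrt{g_0})^2\le1$.

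**Corollary 1** *Suppose that (B1)–(B3) hold and that the class $\mathcal G/g_0=\{(g/g_0)\mathbb I\{g_0>0\}:g\in\mathcal G\}$ is uniformly bounded. For every $\epsilon>0$ there is a $c>0$ such that, for large $n$ and any data-driven $h\in[a_n,b_n]$,*
$$\mathbb P\{\rho_{\sf H}^2(\widehat g_n^{\rm in},g_0)>\epsilon\}\le9\,\mathbb E[\mathcal N_1(c,\mathcal G/g_0,\mathbb D_n)]\,e^{-cn}.$$

PROOF OF COROLLARY 1. We follow van de Geer (2000, Ch. 4) and MMP. The functions $m_g=\log\{(g+g_0)/(2g_0)\}\mathbb I\{g_0>0\}$ are uniformly bounded and are 1-Lipschitz transforms of $g/g_0$. Write $\widehat g=\widehat g_n^{\rm in}$. Concavity of the logarithm gives $\widehat\nu_{n,h}^{\rm in}(m_{\widehat g})\ge0$, while
$$-\nu(m_{\widehat g})\ge2\rho_{\sf H}^2\big((\widehat g+g_0)/2,\,g_0\big)\ge\rho_{\sf H}^2(\widehat g,g_0)/8.$$
Apply (5) to the class $\{m_g\}$. □

The estimator $\widehat g_n^\bullet$ does not change when the weights are rescaled, so one might hope that an explosion of their sum is harmless. The next result shows otherwise.

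**Theorem 6** *Let $\mathcal G$ be the class of nondegenerate normal densities on $\mathbb R^{d+p}$, let $g_0\in\mathcal G$, let $K$ be Gaussian, and let $h=h_n\to0$ be deterministic.*

*(i) If (B2) holds and $nh_n^d\to\infty$, then $\rho_{\sf H}(\widehat g_n^{\rm in},g_0)\to0$ in probability.*

*(ii) Let $\pi$ be bounded away from 0 and 1, and let $d\ge2$. Then $\rho_{\sf H}(\widehat g_n^{\rm out},g_0)$ tends in probability to 0 if $\liminf h_n/h_n^*>d-1$, and to 1 if $\limsup h_n/h_n^*<d-1$.*

*(iii) For such $\pi$ and any $d\ge1$, if $\limsup h_n/h_n^*<d$, then $\limsup_n\rho_{\sf H}(\widehat g_n^{\rm out},g_0)=1$ almost surely.*

PROOF OF THEOREM 6. Once there are $d+p+1$ complete cases, the maximizer is the normal density with the weighted sample mean and covariance.

For $h\le1$ we have $K_{ij}(1+|X_i|^4)\le CK_{ij}^{1/2}(1+|X_j|^4)$. Use (10) of the Appendix, and then (9) with $\sqrt k$ in place of $k$, to obtain
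$$\sum_i\xi_iW_i^{\rm in}(1+|X_i|^4)\le C\sum_j(1+|X_j|^4).$$
By (1), the conditional mean of $|Z_i|^4$ given all the pairs $(X_j,\xi_j)$ is at most $C(1+|X_i|^4)$. Hence $\widehat\nu^{\rm in}_{n,h}(1+|z|^4)$ is bounded in probability. Theorem 2(i) and the Cauchy–Schwarz inequality now give
$$\frac1n\sum_i\xi_i\Big|W_i^{\rm in}-\frac1{\pi(X_i)}\Big|(1+|Z_i|^2)\to0\quad\text{in probability}.$$
With the true weights, the moments of order at most two converge by the law of large numbers. This proves (i). The first half of (ii) follows from (i), from (15) of the Appendix, and from $\max_i|Z_i|^2=O(\log n)$ almost surely.

In the remaining cases, (16) shows that the share of the weight in any fixed set $\{|x|\le r\}$ tends to zero. This holds in probability for (ii), and almost surely along a random subsequence for (iii). In the same sense, $\int|z|^2\widehat g_n^{\rm out}\to\infty$. Normal laws whose second moments diverge give vanishing mass to each fixed ball $A$. Finally,
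$$1-\rho_{\sf H}^2(\widehat g_n^{\rm out},g_0)\le\Big(\int_A\widehat g_n^{\rm out}\Big)^{1/2}+\Big(\int_{A^c}g_0\Big)^{1/2},$$
and $A$ may be taken arbitrarily large. □

### 2.4 Regression function estimation

Let a response $Y$ with $|Y|\le A$ be always observed, and suppose that $\mathbb P\{\xi=1\mid Z,Y\}=\pi(X,Y)$. Form the weights $W_i^{\rm in}$ from the vectors $(X_i,Y_i)$. Let $\phi_n$ minimize $\sum_i\xi_iW_i^{\rm in}(Y_i-\phi(Z_i))^2$ over a class $\Phi$ of functions bounded by $B$, and put $\phi^*(z)=\mathbb E(Y\mid Z=z)$.

**Corollary 2** *Suppose that (B1)–(B3) hold with $(X,Y)$ and $d+1$ in place of $X$ and $d$. For every $\epsilon>0$ there is a $c>0$ such that, for large $n$ and any data-driven $h\in[a_n,b_n]$,*
$$\mathbb P\Big\{\int(\phi_n-\phi^*)^2d\nu-\inf_{\phi\in\Phi}\int(\phi-\phi^*)^2d\nu>\epsilon\Big\}\le9\,\mathbb E[\mathcal N_1(c,\Phi,\mathbb D_n)]\,e^{-cn}.$$

PROOF OF COROLLARY 2. The excess risk is at most twice the largest deviation of the weighted empirical risk from the true risk. The losses are bounded and $2(A+B)$-Lipschitz in $\phi(z)$. Apply (5). □

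No density is required of $(X,Y)$, so discrete responses and covariates are covered.

**Remarks.**

The failure can be detected from the data. If $K>0$ everywhere, then $W_i^{\rm out}\ge W_i^{\rm in}$ as soon as there are two complete cases. Under (B1)–(B3), Theorem 2 therefore gives $\Delta_n^{\rm out}(h)=M_n(h)-1+o(1)$ almost surely, uniformly over $a_n\le h\le b_n$.

Our negative results do not contradict (2), whose assumptions exclude unbounded covariates. We have not determined the behaviour exactly at the thresholds of Theorem 5, or the weak threshold when $d=1$.

## 3 Examples

**Example A.** *[Logistic selection.]* In Models A and C of MMP, $Z$ is normal, $d=1$ and $\pi$ is logistic. Take the Gaussian kernel and $h_n=cn^{-\gamma}$ with $0<\gamma<1$. By Theorem 6(i), $\widehat g_n^{\rm in}$ is Hellinger consistent.

Since $\pi\le1/2$ on a half-line, Theorem 4(i) gives $\limsup\mathbb P\{M_n(h_n)\ge n\}>0$. Fix a bounded interval. Because $nh_n/\log n\to\infty$, with probability tending to one every complete case in the interval has another complete case within distance $h_n$. For these cases $S_i\ge e^{-1/2}$, and so $W_i^{\rm out}\le3W_i^{\rm in}$. By Theorem 2, the interval receives mass at most 4 with probability tending to one.

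The last step of the proof of Theorem 6 then gives
$$\limsup_{n\to\infty}\mathbb P\{\rho_{\sf H}(\widehat g_n^{\rm out},g_0)>1-\epsilon\}>0\quad\text{for every }\epsilon>0.$$
This is an asymptotic statement. It makes no claim about simulations with $n=100$ or $200$.

**Example B.** *[Data missing completely at random.]* Let $Z$ be normal, let $X$ be bivariate with unit variances and correlation $1/2$, and let $\pi\equiv1/2$. Then $h_n^*=\log\log n/(\sqrt8\log n)$. With the Gaussian kernel and $h_n=1.5\,h_n^*$, the estimator $\widehat g_n^{\rm out}$ is weakly but not strongly consistent. With $h_n=n^{-1/6}$, its Hellinger error tends to 1 in probability, although the unweighted complete-case estimator is consistent.

## 4 Appendix

We begin with a covering argument of the kind introduced by Devroye and Wagner (1980) and Spiegelman and Sacks (1980). Devroye and Krzyżak (1989) combined such arguments with martingale inequalities for kernel regression. Here the covering is applied to the complete cases only.

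Choose $r>0$ with $\beta:=k(r)>0$, and partition $\mathbb R^d$ into half-open cubes $Q$ of side $rh/\sqrt d$. Let $J_n(h)$ be the number of cubes that contain an observation, and put $\overline K_Q(y)=\sup_{x\in Q}K((x-y)/h)$. For $u\in Q$ we have $\overline K_Q(y)\le k((|u-y|/h-r)_+)$. Averaging over $u\in Q$ and summing gives

$$\sum_Q\overline K_Q(y)\le\gamma_0:=(\sqrt d/r)^d\int k((|u|-r)_+)\,du<\infty.\tag{9}$$

If each supremum is restricted to $|x-y|>\eta$, the same argument gives a bound $\tau(\eta/h)$, where $\tau(s)\downarrow0$ as $s\to\infty$.

For a complete case put $T_i=1+S_i=\sum_j\xi_jK_{ij}$, so that $W_i^{\rm in}=\sum_jK_{ij}/T_i$. If $X_i\in Q$, then $T_i$ is at least $\beta$ times the number of complete cases in $Q$. Hence, for any numbers $y_i\ge0$,

$$\sum_i\frac{\xi_iy_i}{T_i}\le\frac1\beta\sum_Q\max_{i:X_i\in Q}y_i,\tag{10}$$

where the sum is over occupied cubes.

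We now state three lemmas, which are proved at the end.

**Lemma 1** *Assume (B1)–(B3). Let $\delta,\pi_*\in(0,1]$ satisfy $\mathbb P\{\pi(X)<\pi_*\}\le\delta/2$. There is a function $w:\mathbb R^d\to[0,1/\pi_*]$ with $\mathbb E|1-w(X)\pi(X)|\le\delta$ such that, for large $n$,*

$$\mathbb P\Big\{\sup_{a_n\le h\le b_n}\frac1n\sum_i\xi_i|W_i^{\rm in}-w(X_i)|>C\delta\Big\}\le e^{-cn\pi_*^2\delta^2}.\tag{11}$$

*The constants $c,C$ depend only on $K$ and $d$. If $k_*>0$, the same holds for $W_i^{\rm out}$.*

For a complete case $i$, let $D_i$ be the distance from $X_i$ to the nearest other complete case, and let $D_i'$ be the distance to the nearest incomplete case. Put $\Gamma_n=\max_{i:\xi_i=1}(D_i^2-D_i'^2)_+$.

**Lemma 2** *Let $K$ be Gaussian and $\pi\ge\pi_0>0$. Almost surely, for all large $n$, all $h>0$ and all complete cases $i$,*

$$R_i/S_i\le C\log n\,\exp\{(D_i^2-D_i'^2)_+/(2h^2)\},\tag{12}$$

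$$\frac1n\sum_i\xi_i|W_i^{\rm out}-W_i^{\rm in}|\le\frac{C\log n}{n}\,J_n(h)\,e^{\Gamma_n/(2h^2)}.\tag{13}$$

The third lemma treats both parts of Theorem 5 at once. When $\kappa=d-1\ge1$, the words *eventually* and *frequently* both mean "with probability tending to one". When $\kappa=d$, they mean "almost surely for all large $n$" and "almost surely for infinitely many $n$", respectively. Put
$$\ell=\log\log n,\qquad L=(\alpha\log n)^{1-1/\alpha}/\sigma,\qquad\text{so that}\quad h_n^*=\frac{\ell}{L\sqrt{6\log n}}.$$

**Lemma 3** *In the setting of Theorem 5, let $\kappa=d-1\ge1$ or $\kappa=d$, and let $0<\epsilon<1$.*

*(a) Eventually, $\Gamma_n\le(1+\epsilon)\kappa^2\ell^2/(3L^2)$, and $D_i\le2/L$ for all complete cases in any prescribed bounded set.*

*(b) Frequently, there is a complete case $i$ such that*
$$R_i/S_i\ge(\log n)^{-C}\exp\{(1-\epsilon)\kappa^2\ell^2/(6L^2h^2)\}\quad\text{for all }h\le\kappa h_n^*.$$

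The scale $\ell/L$ is that of the largest nearest neighbour distance, found by Penrose (1998) for normal samples; see Gupta and Iyer (2010) for other $\alpha$. The statistic $\Gamma_n$ requires isolation from the complete cases together with closeness to an incomplete one. The balance between these two requirements produces the factor $1/3$.

Below, $\mu_1$ and $\mu_0$ denote the measures $\pi\,d\mu$ and $(1-\pi)\,d\mu$.

PROOF OF THEOREM 2. Take $w$ from Lemma 1. Since $\mathbb E[\xi|w(X)-1/\pi(X)|]\le\delta$, the Borel–Cantelli lemma and the strong law give $\limsup_n\sup_h\Delta_n^{\rm in}(h)\le(C+1)\delta$ almost surely. Let $\delta\downarrow0$ to obtain (i).

For (ii), take $\delta=\epsilon/\{2B(C+1)\}$ and $c_1=1/\{4(C+1)\}$. By (1), $|\mathbb E[\xi w(X)\psi(Z)]-\nu(\psi)|\le B\delta$. Outside the event in (11), therefore,
$$|\widehat\nu^{\rm in}_{n,h}(\psi)-\nu(\psi)|\le\frac\epsilon2+\Big|\frac1n\sum_i\xi_iw(X_i)\psi(Z_i)-\mathbb E[\xi w(X)\psi(Z)]\Big|.$$
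The functions $\xi w\psi$ are bounded by $B/\pi_*$. A $(\pi_*\epsilon/16)$-cover of $\Psi$ yields an $(\epsilon/16)$-cover of them. Theorem 1 and (11) now give (5). □

PROOF OF THEOREM 3. Part (i) follows from the last sentence of Lemma 1 by the proof just given.

Suppose that $k_*=0$. Either $k>0$ everywhere and $k(t)\to0$ as $t\to\infty$, or $k$ has left limit zero at the end of its support. In both cases, for each $n$ there is an open interval $I_n$ on which $0<k\le\beta n^{-3}$.

For $m\ge2$ and $n=2^m$, choose balls $A_m,A_m'$ such that $A_m$ has diameter at most $rh_n$ and all distances between the two balls lie in $h_nI_n$. Place the pairs successively, so far apart that $K((x-y)/h_n)\le\beta n^{-3}$ whenever $x\in A_m$ and $y$ belongs to another pair. Spread mass $2^{-m}$ uniformly over each of $A_m$ and $A_m'$.

Consider the event that, among $n=2^m$ observations, $A_m$ contains exactly one complete case $i$ and at least one incomplete case, while $A_m'$ contains a complete case. Its probability tends to $\frac12e^{-1/2}(1-e^{-1/2})^2$. On this event $R_i\ge\beta$ and $0<S_i\le\beta n^{-2}$. Hence $M_n(h_n)\ge n$. □

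PROOF OF THEOREM 4. By monotonicity, (6) converges or diverges together with $\sum_m\sqrt m\,h_{2^m}$ and with $\sum_m\sqrt m\,h_{4^m}$.

*Part (i).* We look for a doubling ball, a familiar device in analysis with general measures (see Tolsa (2001)). Put
$$\delta_m=m^{-2}+\sum_{j\ge m}2^{m-j}\sqrt j\,h_{2^j}.$$
This sequence is summable, and $\delta_{m-1}\ge\delta_m/2$. Let $C_d$ be such that every ball of radius $5\delta$ is covered by $C_d$ balls of radius $\delta/2$ centred in it.

Call $(x,m)$ *heavy* if $\mu_1(\mathbb B(x,\delta_m))\ge2^{-m}$. Call it *good* if, in addition, $\mu_1(\mathbb B(x,5\delta_m))\le2C_d2^{-m}$. If $(x,m)$ is heavy but not good, the covering yields a heavy pair $(x',m-1)$ with $|x'-x|\le5\delta_m$.

Take any $m_0$ with $\sum_{m\ge m_0}\delta_m\le1/20$, and then $l$ with $\mu_1(\mathbb B(z_l,1))<2^{-m_0}$. By (B2), the ball $\mathbb B(z_l,1/4)$ has positive $\mu_1$-mass. It is covered by $O(m^{2d})$ balls of radius $\delta_m$ centred in it, so it contains the centre of a heavy pair with $m>m_0$.

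Starting from this pair, descend one level at a time. All centres stay within $1/2$ of $z_l$. A heavy pair at level $m_0$ would contradict the choice of $l$. We therefore meet a good pair $(x,m)$ with $m>m_0$ and $\mathbb B(x,5\delta_m)\subset\mathbb B(z_l,1)$.

Put $n=2^m$, $A=\mathbb B(x,\delta_m)$ and $A^+=\mathbb B(x,5\delta_m)$. Then $\mu_0(A)\ge c_0/n$. Consider the event that $A^+$ contains exactly one complete case $i$, that this case lies in $A$, and that $A$ contains an incomplete case. Its probability is at least

$$n\mu_1(A)\,(1-\mu_1(A^+))^{n-1}\{1-(1-\mu_0(A))^{n-1}\}\ge c,\tag{14}$$

where $c$ does not depend on $m_0$, for large $m_0$. The probability that the sample has fewer than two complete cases tends to zero. Apart from that possibility, the event gives $D_i'\le2\delta_m$ and $4\delta_m\le D_i<\infty$. So, for all $h\le h_n$,
$$R_i/S_i\ge n^{-1}e^{6\delta_m^2/h^2}\ge n^{-1}e^{6m}\ge n^2.$$
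Since $m_0$ is arbitrarily large, (i) follows.

*Part (ii).* Choose $\epsilon_m\downarrow0$ such that the numbers $\delta_m=\epsilon_m\sqrt m\,h_{4^m}$ have infinite sum. For $m\ge1$, give mass $2^{-m}$ to the point $x_m=(\delta_1+\dots+\delta_m,0,\dots,0)$.

Let $2^N\le n<2^{N+1}$ and fix $s$. Outside an event of probability at most $2^{1-s}+C\sum_{j\ge s}e^{-c2^j}$, no observation lies beyond $x_{N+s}$, and each $x_m$ with $m\le N-s$ carries at least two complete cases. Then $J_n(h_n)\le N+s$. Also $4^{N-s}\ge n$ for large $n$, so
$$\max_iD_i\le|x_{N+s}-x_{N-s}|\le2s\,\epsilon_{N-s}\sqrt{N+s}\;h_n=o(h_n\sqrt{\log n}).$$
The right side of (13) is then $n^{-1+o(1)}$. Let $s\to\infty$ and apply Theorem 2(i). □

PROOF OF THEOREM 5. Put $\lambda=(\kappa h_n^*/h)^2$, so that $\kappa^2\ell^2/(6L^2h^2)=\lambda\log n$.

Suppose first that $h\ge(1+\epsilon)\kappa h_n^*$. By Lemma 3(a), eventually $e^{\Gamma_n/(2h^2)}\le n^{(1+\epsilon)\lambda}\le n^{1/(1+\epsilon)}$. Also $\max_i|X_i|=O((\log n)^{1/\alpha})$ almost surely, so $J_n(h)\le(\log n)^C$. By (13), eventually

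$$\frac1n\sum_i\xi_i|W_i^{\rm out}-W_i^{\rm in}|\le n^{-c}\quad\text{for all }h\ge(1+\epsilon)\kappa h_n^*.\tag{15}$$

Theorem 2(i) gives the assertions about $\overline\Delta_n$.

Now suppose that $h\le(1-\epsilon)\kappa h_n^*$, so that $(1-\epsilon)^2\lambda\ge1$. By Lemma 3(b), frequently
$$M_n(h)\ge(\log n)^{-C}n^{(1-\epsilon)\lambda-1}\ge(\log n)^{-C}n^{\epsilon(1-\epsilon)\lambda}$$
for all such $h$. This gives the assertions about $\underline M_n$.

By (12) and Lemma 3(a), eventually the mass of a fixed set $\{|x|\le r_0\}$ is at most $1+C\log n\cdot n^{12\lambda/(\kappa\ell)^2}$. Hence, frequently,

$$\widehat\nu^{\rm out}_{n,h}(\mathbb I\{|x|\le r_0\})/M_n(h)\le n^{-c}\quad\text{for all }h\le(1-\epsilon)\kappa h_n^*.\tag{16}$$

This is the bound used in Theorem 6. □

PROOF OF LEMMA 1. Approximate $\min(1/\pi,1/\pi_*)$ within $\delta/2$ in $L_1(\mu)$ by a continuous, compactly supported function $w$ with values in $[0,1/\pi_*]$. Then $\mathbb E|1-w(X)\pi(X)|\le\delta$. Choose $\eta$ so that $|w(x)-w(y)|\le\delta$ when $|x-y|\le\eta$.

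Write $w_i=w(X_i)$ and $\pi_i=\pi(X_i)$. For a complete case,
$$W_i^{\rm in}-w_i=\frac1{T_i}\sum_jK_{ij}\big\{(1-w_j\pi_j)+w_j(\pi_j-\xi_j)+\xi_j(w_j-w_i)\big\}.$$
Apply (10) to the first two terms and to the part of the third with $|X_i-X_j|>\eta$. With (9), this gives

$$\frac1n\sum_i\xi_i|W_i^{\rm in}-w_i|\le\frac{\gamma_0}{\beta n}\sum_j|1-w_j\pi_j|+\frac{\Lambda(h)}\beta+\delta+\frac{\tau(\eta/b_n)}{\beta\pi_*},\tag{17}$$

where
$$\Lambda(h)=\frac1n\sum_Q\max_{i:X_i\in Q}\Big|\sum_jK_{ij}w_j(\pi_j-\xi_j)\Big|.$$
The last term of (17) tends to zero. By Hoeffding's inequality, $n^{-1}\sum_j|1-w_j\pi_j|\le2\delta$ outside an event of probability at most $e^{-2n\pi_*^2\delta^2}$.

Condition on $X_1,\dots,X_n$. For $X_i\in Q$, the inner sum in $\Lambda(h)$ is sub-Gaussian with variance proxy $\sum_j\overline K_Q(X_j)/(4\pi_*^2)$. If $Q$ contains $n_Q$ observations, the expected maximum is at most $\pi_*^{-1}\{\log(2n_Q)\sum_j\overline K_Q(X_j)\}^{1/2}$. The Cauchy–Schwarz inequality, (9) and concavity of the logarithm give
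$$\mathbb E[\Lambda(h)\mid X_1,\dots,X_n]\le\pi_*^{-1}\sqrt{\gamma_0\,u\log(2/u)},\qquad u=J_n(h)/n.$$
Choose $0<\theta\le\pi_*\delta$ so small that this is at most $\delta$ whenever $u\le\theta$.

Next choose $r_0$ so large that $2^n\,\mathbb P\{|X|>r_0\}^{\theta n/2}\le e^{-n}$. Outside an event of probability at most $e^{-n}$, at most $\theta n/2$ observations have $|X_i|>r_0$. Then, for large $n$ and all $h\ge a_n$,
$$J_n(h)\le C(1+r_0/a_n)^d+\theta n/2\le\theta n.$$
By (9), changing one $\xi_j$ changes $\Lambda(h)$ by at most $\gamma_0/(n\pi_*)$. For such $X_1,\dots,X_n$, McDiarmid's (1989) inequality gives
$$\mathbb P\{\Lambda(h)>2\delta\mid X_1,\dots,X_n\}\le e^{-2n\pi_*^2\delta^2/\gamma_0^2}.$$

It remains to make the bound uniform in $h$. Each $K_{ij}$ is nondecreasing in $h$, and $0\le\sum_{i,j}K_{ij}\le n^2$. So there is a set $H\subset[a_n,b_n]$ of at most $n^4+1$ bandwidths, depending only on the $X_i$, with the following property. Each $h\in[a_n,b_n]$ has an $h'\in H$ with $\sum_{i,j}|K_{ij}(h)-K_{ij}(h')|\le n^{-2}$. Since $T_i\ge1$, passing from $h$ to $h'$ changes each $W_i^{\rm in}$ by at most $2/n$. A union bound over $H$ proves (11).

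Finally, let $k_*>0$. Either $S_i=0$ or $S_i\ge k_*$. In both cases
$$|W_i^{\rm out}-W_i^{\rm in}|\le(1+k_*^{-1})\frac{W_i^{\rm in}}{T_i}\le(1+k_*^{-1})\Big(|W_i^{\rm in}-w_i|+\frac1{\pi_*T_i}\Big).$$
By (10), $n^{-1}\sum_i\xi_i/T_i\le J_n(h)/(n\beta)\le\pi_*\delta/\beta$ outside the exceptional events above. This proves the last assertion. □

PROOF OF LEMMA 2. For each $i$, list the other observations by increasing distance from $X_i$, breaking ties by index. Put $N=\lceil4\pi_0^{-1}\log n\rceil$. Given the $X_j$, the probability that some list contains $N$ consecutive incomplete cases is at most $n^2(1-\pi_0)^N\le n^{-2}$. Almost surely, for large $n$, no list does.

In the list of a complete case $i$, the incomplete cases before the first complete one contribute at most $Ne^{-D_i'^2/(2h^2)}$ to $R_i$. Charge each later incomplete case to the last complete case before it, whose kernel value is at least as large. These cases contribute at most $NS_i$. Since $S_i\ge e^{-D_i^2/(2h^2)}$, we obtain (12).

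Now $W_i^{\rm out}-W_i^{\rm in}=R_i/(S_iT_i)$, so (13) follows from (12) and (10). □

PROOF OF LEMMA 3. Fix a small $\eta>0$. Define the *height* $t(x)$ by $nf(x)=L^de^{-t(x)}$, so that $t(x)=U(x)-\log(nf(0)L^{-d})$. Call the ellipsoid $\{t<-(d+1)\ell\}$ the *core*. It contains any given bounded set for large $n$.

The estimates (18)–(20) below are uniform when $|s|$, $u$, $|t(x)|$ and $L|y|$ are bounded by a fixed multiple of $\ell$. Since $U(X)$ has a gamma distribution with shape $d/\alpha$,

$$n\,\mathbb P\{t(X)\ge s\}\asymp e^{(d-1)\ell-s}.\tag{18}$$

The Hessian of $U$ is $O(|x|^{\alpha-2})$, and $|x|\asymp(\log n)^{1/\alpha}$. Therefore

$$t(x+y)=t(x)+\nabla U(x)'y+O(\ell^2/\log n).\tag{19}$$

Put $L(x)=|\nabla U(x)|$. Direct differentiation gives
$$L(x)=(1+o(1))\,L\,\frac{\sigma|\Sigma^{-1}x|}{(x'\Sigma^{-1}x)^{1/2}}.$$
Thus $(1-o(1))L\le L(x)\le CL$. Moreover, $L(x)\le(1+\eta)L$ in a fixed open cone around an eigenvector of $\Sigma$ with eigenvalue $\sigma^2$.

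Let $B_x(u)=\mathbb B(x,u/L(x))$. Let $A_x(u)$ be the ball of radius $1/L(x)$ centred at $x-u\nabla U(x)/L(x)^2$, so that $A_x(u)\subset B_x(u+1)$. By (19) and the bounds on $\pi$,

$$n\mu(B_x(u))\le C(1+u)^de^{u-t(x)},\qquad n\mu_1(A_x(u))\asymp n\mu_0(A_x(u))\asymp e^{u-t(x)}.\tag{20}$$

*Part (a).* We treat all sample sizes from $n$ to $2n$ together. Consider the first $2n$ observations, call the first $n$ of them *early*, and put $\kappa'=\kappa+\eta$. We exclude four events.

1. Some observation has height above $\kappa'\ell$. By (18), the probability is at most $Ce^{(d-1-\kappa')\ell}$.

2. Some observation $x$ outside the core, with $t(x)\le\kappa'\ell$, has no other early complete case in $B_x(t(x)_++\eta\ell)$. This ball contains $A_x(t(x)_++\eta\ell-1)$. By (18) and (20), the probability is at most $Ce^{2d\ell}\exp(-ce^{\eta\ell})$.

3. Some observation in the core has no other early complete case within distance $1/L$. The core has fixed shape and its axes are much longer than $1/L$. Its intersection with such a ball therefore has volume at least $cL^{-d}$. The probability is at most $2n\exp\{-c(\log n)^{d+1}\}$.

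4. Some observation $x$ with $\kappa'\ell/2\le t(x)\le\kappa'\ell$ has another observation in $B_x(2t(x)-\kappa'\ell)$. By (18) and (20), heights in $[s,s+1]$ contribute at most $Ce^{(d-1)\ell-s}\ell^de^{s-\kappa'\ell}$. The probability is at most $C\ell^{d+1}e^{(d-1-\kappa')\ell}$.

These probabilities tend to zero if $\kappa=d-1$. They are summable along $n=2^m$ if $\kappa=d$.

Suppose that none of the four events occurs, and take any sample size from $n$ to $2n$. A complete case in the core has $D_i\le1/L$. For a complete case outside the core, put $u=L(X_i)D_i$ and $u'=L(X_i)D_i'$. Then $u\le t(X_i)_++\eta\ell$ and $u'\ge(2t(X_i)-\kappa'\ell)_+$. Hence $2u\le u'+(\kappa+3\eta)\ell$, and
$$u^2-u'^2\le\max_{v\ge0}\Big\{\frac{(v+(\kappa+3\eta)\ell)^2}4-v^2\Big\}=\frac{(\kappa+3\eta)^2\ell^2}3.$$
Since $\eta$ is arbitrary, and $L$ and $\ell$ change by factors $1+o(1)$ between $n$ and $2n$, (a) follows.

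*Part (b).* Put
$$t_0=(2\kappa/3-\eta)\ell,\qquad u_0=t_0-\eta\ell,\qquad u_0'=\kappa\ell/3.$$
The surface $\{t=t_0\}$ is an ellipsoid with axes of order $(\log n)/L$. On it, and inside the cone above, choose $N\asymp(\log n/\ell)^{d-1}$ points $x_q$ such that the balls $B_q=B_{x_q}(u_0)$ are disjoint. When $d=1$, take $N=1$. For small $\eta$ and large $n$, the ball $B_q$ contains both $A_{x_q}(0)$ and $A_{x_q}(u_0')$.

Let $G_q$ be the event that $B_q$ contains exactly two of the $n$ observations: a complete case in $A_{x_q}(0)$ and an incomplete case in $A_{x_q}(u_0')$. By (20), $n\mu(B_q)\le C\ell^de^{-\eta\ell}\to0$. Hence, uniformly in $q\ne q'$,
$$\mathbb P(G_q)=(1+o(1))\,n^2\mu_1(A_{x_q}(0))\,\mu_0(A_{x_q}(u_0'))\asymp e^{(2\eta-\kappa)\ell},$$
$$\mathbb P(G_q\cap G_{q'})\le(1+o(1))\,\mathbb P(G_q)\mathbb P(G_{q'}).$$
For any set $I$ of indices, the second moment inequality gives

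$$\mathbb P\Big(\bigcup_{q\in I}G_q\Big)\ge\frac{P_I}{1+(1+o(1))P_I},\qquad P_I=\sum_{q\in I}\mathbb P(G_q).\tag{21}$$

If $\kappa=d-1$, the sum over all $q$ is of order $\ell^{1-d}e^{2\eta\ell}\to\infty$. So some $G_q$ occurs with probability tending to one.

If $\kappa=d$, the sum over all $q$ exceeds $1/\log n$ for large $n$. Take $n=2^m$, and let $F_m$ be the fraction of the balls $B_q$ that contain none of the first $n/2$ observations. Then $\mathbb EF_m\to1$. Apply (21) to these balls and to the last $n/2$ observations. Given the first $n/2$ observations, some $G_q$ occurs with conditional probability at least $cF_m/m$.

Now $(\log M)^{-1}\sum_{m\le M}F_m/m\to1$ in mean, so $\sum_mF_m/m=\infty$ almost surely. By Lévy's conditional Borel–Cantelli lemma, some $G_q$ occurs for infinitely many $m$. Thus in both cases some $G_q$ occurs frequently.

By (18) and Markov's inequality, at most $(\log n)^{2d+2}$ observations lie outside the core, except with probability $O((\log n)^{-2})$. This is summable along $n=2^m$, so we may assume that the bound holds. We may also assume that there are at least two complete cases.

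On $G_q$, let $i$ be the complete case in $B_q$, and put $L_q=L(x_q)\le(1+\eta)L$. Then $D_i'\le(u_0'+2)/L_q$ and $D_i\ge(u_0-1)/L_q$. By (19), every point of the core is at distance at least $\{u_0-1+(d+1)\ell\}/L_q$ from $X_i$. For $h\le\kappa h_n^*$ we have $(d+1)^2\ell^2/(2L_q^2h^2)\ge\log n$. Treating the cases outside and inside the core separately gives
$$0<S_i\le\{(\log n)^{2d+2}+1\}\exp\Big\{-\frac{(u_0-1)^2}{2L_q^2h^2}\Big\},\qquad R_i\ge\exp\Big\{-\frac{(u_0'+2)^2}{2L_q^2h^2}\Big\}.$$
Finally, $(u_0-1)^2-(u_0'+2)^2\ge(\kappa^2/3-3\kappa\eta)\ell^2$ for large $n$. Taking $\eta$ small proves (b). □
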